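# The sample size needed for Bayes factor consistency in colored graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao and Massam (2020) proved that the Bayes factor between two colored graphical Gaussian models is consistent when the number $p$ of variables is fixed. We determine how far this pairwise result extends when $p$ grows. We take the colored $G$-Wishart prior with fixed $\delta>2$ and $D=(\delta-2)I$, and a true precision matrix with eigenvalues bounded away from zero and infinity. For graphs with at most $d$ color classes, the worst-case threshold is
$$n^*=\frac{dm+p}{\log\{e(dm+p)/m^2\}},\qquad m=\min(d,p).$$
If $n/n^*\to\infty$, the true graph is preferred to any given overfitting graph, and to any given underfitting graph that satisfies a separation condition. If $n/n^*\to0$ and $d\ge10$, there are examples in which the Bayes factor in favor of one false edge tends to infinity. With no restriction on $d$, the threshold is of order $p^3/\log p$. For uncolored graphs with at most $d$ parameters, where $d\ge 2p$, it is $dp/\log p$.

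*Keywords:* Colored $G$-Wishart distribution; High-dimensional asymptotics; Log-concavity; Nuisance parameters

## 1 Introduction

A graphical Gaussian model describes conditional independence through zeros of the precision matrix $K$. The colored models of Højsgaard and Lauritzen (2008) also force groups of entries of $K$ to be equal. One motivation is that such a model can have few parameters even when the number $p$ of variables is large. It is therefore natural to ask how the sample size $n$ needed for model comparison depends on $p$ and on the number of parameters.

Li, Gao and Massam (2020) compare colored graphs two at a time, using Bayes factors under the colored $G$-Wishart prior of Massam, Li and Gao (2018). Their Theorem 5.1 says that, for fixed $p$, the true graph wins each comparison with probability tending to one. The proof applies the Laplace formula to the posterior normalizing constants and treats the prior normalizing constants as bounded. Both steps need attention when $p$ grows.

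We first recall related work in growing dimension. For decomposable uncolored graphs, Niu, Pati and Mallick (2021) prove consistency of posterior odds when $p=O(n^\alpha)$, $\alpha<1/2$, with a penalty on edges. Lee and Cao (2021) prove pairwise Bayes factor consistency for sparse decomposable graphs and allow $p\gg n$. Both papers use a data-dependent scale matrix and explicit normalizing constants. For colored graphs, explicit constants are available in special classes (Massam, Li and Gao, 2018; Chojecki et al., 2026).

Laplace approximations with a growing number $d$ of parameters are studied by Shun and McCullagh (1995) and Tang and Reid (2021). Katsevich (2024) treats the range $d^2=o(n)$, and Katsevich and Katsevich (2026) go beyond it. Such approximations do not control the prior constants, which contain no large parameter. It is also classical that many nuisance parameters can bias inference (Neyman and Scott, 1948; McCullagh and Tibshirani, 1990; Sartori, 2003) and can invalidate the Schwarz approximation (Berger, Ghosh and Mukhopadhyay, 2003). We know of no matching necessary and sufficient sample sizes for the $G$-Wishart Bayes factor on general graphs, colored or not.

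In this paper we find them, for fixed $\delta>2$, $D=(\delta-2)I$ and well-conditioned precision matrices. This covers the choice $\delta=3$, $D=I$ of Li, Gao and Massam (2020). The worst-case threshold for comparing the true graph with an overfitting one has three regimes.

| Bound $d\ge10$ on the number of color classes | Order of the threshold |
|---|---|
| $d\le\sqrt p$ | $p/\log(ep/d^2)$ |
| $\sqrt p\le d\le p$ | $d^2$ |
| $p\le d\le p(p+1)/2$ | $dp/\log(ed/p)$ |

Thus ten color classes can already require $n$ of order $p/\log p$, and arbitrary graphs can require $p^3/\log p$. The lower bounds hold for two graphs that differ by a single edge. The bound $p^3/\log p$ holds even for uncolored graphs.

Section 2 fixes notation. Section 3 approximates the two ratios of normalizing constants that make up the Bayes factor. Section 4 gives the consistency theorem and Section 5 the matching examples. Section 6 concludes, and the proofs are in the Appendix.

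## 2 Preliminaries and notation

A colored graph $G$ on $p$ vertices is a graph together with a partition of its vertices and a partition of its edges into color classes. Let $L_G$ be the space of symmetric matrices that vanish on missing edges and are constant on each class. It contains $I$, and its dimension is the number of classes. Let $P_G$ be its cone of positive definite matrices. The graph is *uncolored* if every class is a singleton.

We write $\langle A,B\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Subspaces carry the Lebesgue measure induced by $\|\cdot\|$. The colored $G$-Wishart distribution has normalizing constant
$$I_G(\delta,D)=\int_{P_G}|K|^{(\delta-2)/2}\exp\{-\tfrac12\langle K,D\rangle\}\,dK .$$

The data $x^1,\dots,x^n$ are independent $N_p(0,K_T^{-1})$, and $S=\sum_i x^i(x^i)^\top$. The *true graph* $G_T$ has an edge at each nonzero off-diagonal entry of $K_T$. Two vertices, or two edges, share a color exactly when their entries agree. Almost every matrix in $P_G$ has true graph $G$.

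A graph $G_+\ne G_T$ is *overfitting* if $K_T\in P_{G_+}$, in which case $L_{G_T}\subsetneq L_{G_+}$. A graph $G_-$ is *underfitting* if $K_T\notin P_{G_-}$. The Bayes factor in favor of $G$ is
$$\mathrm{BF}(G)=\frac{I_G(\delta+n,D+S)}{I_{G_T}(\delta+n,D+S)}\cdot\frac{I_{G_T}(\delta,D)}{I_G(\delta,D)}. \tag{1}$$

**Standing assumptions.** The numbers $a=\delta-2>0$ and $\kappa\ge4$ are fixed, $D=aI$, and the eigenvalues of $K_T$ lie in $[1/\kappa,\kappa]$. Both graphs in a comparison have at most $d$ classes, where $d\le p(p+1)/2$. We put
$$m=\min(d,p),\qquad \tau=dm+p,\qquad n^*(d,p)=\frac{\tau}{\log(e\tau/m^2)},$$
and note that $\sqrt d\le m\le d$.

Limits are taken as $n\to\infty$ along arbitrary sequences of $p$, $d$, graphs and matrices $K_T$ that satisfy the stated conditions. Positive constants $c,C$ depend only on $a$ and $\kappa$ and may change from line to line.

## 3 Approximation of Bayes factors

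Let $G_+$ be overfitting. Write $L=L_{G_T}$, $L_+=L_{G_+}$ and $k=\dim L_+-\dim L$.

### 3.1 Posterior normalizing constants

Given $K\in P_{G_T}$, call $\tilde A=K^{-1/2}AK^{-1/2}$ the *whitening* of $A$, and let $\tilde L,\tilde L_+$ be the whitened spaces. Let $\Pi$ be the orthogonal projection onto $\tilde L$, and $\Pi_1$ the projection onto its orthogonal complement in $\tilde L_+$. For an orthonormal basis $(B_j)$ of $\tilde L$, define
$$\Lambda=\sum_jB_j^2,\qquad \nu(K)=n^{-1/2}\,\Pi_1(aK-4\Lambda).$$
The matrix $\Lambda$ does not depend on the basis. It also appears in the gradient of the volumetric barrier in semidefinite programming (Anstreicher, 2000).

**Lemma 3.1.** *We have $\|\Lambda\|^2\le dm$. If $K,K'\in P_{G_T}$ have eigenvalues in $[1/\kappa,\kappa]$, then*
$$\|\nu(K)\|\le C\sqrt{\tau/n},\qquad \|\nu(K)-\nu(K')\|\le C\|K-K'\|_{\rm op}\sqrt{\tau/n}.$$

The next theorem shows that $\nu$ acts as a noncentrality parameter, although the smaller model is true.

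**Theorem 3.2.** *Suppose that $\tau=O(n^{21/20})$. There is a random matrix $\zeta$ with $\|\zeta\|=O_P(\sqrt k)$ such that, with probability tending to one,*
$$\log\frac{I_{G_+}(\delta+n,D+S)}{I_{G_T}(\delta+n,D+S)}=-\frac k2\log n+\Big(\frac14+o(1)\Big)\|\zeta+\nu(K_T)\|^2+O(k).$$

The term $aK$ in $\nu$ comes from the prior scale matrix, and the term $4\Lambda$ comes from the nuisance parameters. When $d\asymp p^2$, the hypothesis allows $d$ of order $n^{7/10}$. The proof handles the ratio directly and does not evaluate either integral.

### 3.2 Prior normalizing constants

The second ratio in (1) is the prior density at zero of the $k$ additional parameters, as in the Savage–Dickey formula (Dickey, 1971).

**Theorem 3.3.** *We have $I_{G_T}(\delta,D)/I_{G_+}(\delta,D)\le(Cm)^k$. If both graphs are uncolored, this ratio is at most $C^k$. For any two colored graphs $G,G'$ on $p$ vertices with at most $d$ classes,*
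$$|\log I_G(\delta,D)-\log I_{G'}(\delta,D)|\le Cd\log(ed).$$

## 4 Model selection consistency

**Theorem 4.1.** *Suppose either that $n/n^*(d,p)\to\infty$, or that both graphs are uncolored and $n\log p/(dp)\to\infty$.*

1. *If $G_+$ is overfitting, then $\mathrm{BF}(G_+)\to0$ in probability.*
2. *If $G_-$ is underfitting and $n\inf_{K\in L_{G_-}}\|K-K_T\|^2/(d\log n)\to\infty$, then $\mathrm{BF}(G_-)\to0$ in probability.*

Either hypothesis implies $d=O\{(n\log n)^{2/3}\}$. The separation condition in part 2 therefore holds whenever the distance from $K_T$ to $L_{G_-}$ is at least $n^{-1/7}$. For fixed $p$ and $K_T$ we recover the conclusion of Theorem 5.1 of Li, Gao and Massam (2020), for our hyperparameters. Taking $d=p(p+1)/2$, we see that $n\log p/p^3\to\infty$ implies the first hypothesis for all colored graphs.

## 5 Sharpness of the threshold

### 5.1 Colored graphs

**Theorem 5.1.** *Suppose that $d\ge10$ and $n/n^*(d,p)\to0$, and put $M=\min(\tau,n^{21/20})$. For all large $n$ there are colored graphs $G_T,G_+$ on $p$ vertices with at most $d$ classes, and a matrix $K^0\in P_{G_T}$, with the following properties.*

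1. *The graph $G_+$ is obtained from $G_T$ by adding one edge in a new color.*
2. *For every $K_T$ with true graph $G_T$ and $\|K_T-K^0\|_{\rm op}\le c$,*
$$\mathbb P\{\log\mathrm{BF}(G_+)\ge cM/n\}\to1 .$$

*Since $M/n\to\infty$, the Bayes factor in favor of the false edge tends to infinity in probability.*

The graphs depend on integers $r,w\ge1$ and $s\ge0$. Put $q=w^2$.

**Stars.** For $j=1,2$, take a center $u_j$, joined to a set $U_j$ of $w$ leaves and to $r$ further leaves $v_{j1},\dots,v_{jr}$. All vertices of both stars have color $\theta$. The edges from $u_j$ to $U_j$ have color $x_0$, and the edge $u_jv_{ji}$ has color $x_i$. All edges between $U_1$ and $U_2$ are present and have color $t$.

**Triangles.** Take $q$ disjoint triangles $b_{i1}b_{i2}b_{i3}$, whose vertices form one class. The edges $b_{i1}b_{i2}$ form one class and the edges $b_{i2}b_{i3}$ another. The edges $b_{i1}b_{i3}$ have the color $t$ used above. Add a class of $s$ outer vertices, and join each of them to every $b_{i2}$, using $qs$ distinct new colors.

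Any remaining vertices are isolated and form one class. This defines $G_T$. The graph $G_+$ also has the edge $u_1u_2$, with a new color $y$. It has at most $r+qs+9$ classes and $2+2w+2r+3q+s$ non-isolated vertices.

The two parts have different roles. The $r$ pairs of leaves force the prior on $y$ to concentrate within $O(1/r)$ of zero, which weakens the penalty for the new edge. The triangles bias the posterior of $t$, and the stars pass this bias on to $y$.

### 5.2 Uncolored graphs

**Theorem 5.2.** *Suppose that $d\ge2p$ and $n\log p/(dp)\to0$, and put $M=\min(dp,n^{21/20})$. Then the conclusions of Theorem 5.1 hold with uncolored graphs $G_T$ and $G_+$. Moreover, $M/(n\log n)\to\infty$.*

Here the Bayes factor exceeds every power of $n$, so prior odds that are polynomial in $n$ do not reverse the decision.

For the construction, let $q\ge2$ be a power of two. Let $\Omega$ be the Kronecker product of a Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has entries $\pm1$, zero row and column sums, and $\|\Omega\|_{\rm op}=\sqrt{2q}$. Take disjoint vertex sets
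$$W_1=\{u_1\}\cup U_1,\qquad W_2,\qquad W_3=\{u_3\}\cup U_3,\qquad W_4,$$
with $|U_1|=|W_2|=|U_3|=q$ and $|W_4|=s$. The edges of $G_T$ are:

- all pairs within $W_1\cup W_2$, and all pairs within $W_2\cup W_3$;
- the pairs $(i,j)\in U_1\times U_3$ with $\Omega_{ij}=-1$;
- all pairs between $W_4$ and $W_1\cup W_3$.

Any remaining vertices are isolated. The graph $G_+$ also has the edge $u_1u_3$.

## 6 Concluding remarks

We have found the worst-case order of the sample size at which the colored $G$-Wishart Bayes factor, with fixed $\delta>2$ and $D=(\delta-2)I$, becomes consistent in a pairwise comparison. The failure below this order is a property of the Bayes factor and need not reflect a lack of information. Whenever $n\ge p$, the regression $t$-test of the false edge has its exact nominal level in both examples.

The results concern exact Bayes factors for a given pair of graphs. They do not describe the output of a search that first screens edges by regression, and Theorem 4.1 does not assert that the posterior over all graphs concentrates on $G_T$. Hyperparameters that depend on $n$, $p$ or the data may have different thresholds.

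## Appendix

We use three standard facts.

- A marginal of a log-concave function is log-concave (Prékopa, 1973).
- Under a density proportional to $e^{-V}$ with $\nabla^2V\succeq\alpha\,\mathrm{Id}$, $\alpha>0$, we have $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|^2$ (Brascamp and Lieb, 1976).
- The map $A\mapsto\operatorname{tr}f(A)$ on symmetric matrices is convex when $f$ is convex. When $f$ is smooth, it is smooth with gradient $f'(A)$.

Put $\varphi(x)=x-\log(1+x)$ for $x>-1$ and $\varphi(x)=\infty$ otherwise. Then $\varphi(x)\le x^2$ for $|x|\le1/2$, and $\varphi(x)\ge x^2/4$ for $|x|\le1$. By convexity,
$$\operatorname{tr}\varphi(\Delta)\ge\tfrac14\min(\|\Delta\|^2,\|\Delta\|). \tag{2}$$

We also use two elementary observations. First, since $\operatorname{tr}\{(B-A)(B+A)\}\ge0$ when both factors are positive semidefinite,
$$-B\preceq A\preceq B\quad\Longrightarrow\quad\|A\|\le\|B\|. \tag{3}$$
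Second, let $X$ be a centered random element of $\tilde L$ whose covariance operator lies between $c_1\mathrm{Id}$ and $c_2\mathrm{Id}$. Choosing the $B_j$ to diagonalize the covariance gives
$$c_1\Lambda\preceq\mathbb EX^2\preceq c_2\Lambda. \tag{4}$$

### A.1 Proof of Lemma 3.1

We have $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le d$. The squares of an orthonormal basis of all symmetric matrices sum to $\frac{p+1}2I$, so $\Lambda\preceq pI$. Hence $\|\Lambda\|_{\rm op}\le m$ and $\|\Lambda\|^2\le dm$. Since $\|K\|\le\kappa\sqrt p$, the bound on $\|\nu\|$ follows.

For the last inequality we may assume that $\varepsilon=\|K-K'\|_{\rm op}$ is small. Primes refer to $K'$. The matrix $R=K'^{-1/2}K^{1/2}$ satisfies $\|R-I\|_{\rm op}\le C\varepsilon$. The map $X\mapsto RXR^\top$ carries $\tilde L,\tilde L_+$ onto $\tilde L',\tilde L_+'$, and $\|RXR^\top-X\|\le C\varepsilon\|X\|$. Therefore $\Pi_1-\Pi_1'$ has operator norm at most $C\varepsilon$.

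Let $X$ be standard Gaussian in $\tilde L$. By (3) and (4),
$$\|\mathbb E(RXR^\top)^2-\Lambda'\|\le C\varepsilon\|\Lambda'\|.$$
Also, $(RXR^\top)^2$ lies between $(1-C\varepsilon)RX^2R^\top$ and $(1+C\varepsilon)RX^2R^\top$. Hence $\|\mathbb E(RXR^\top)^2-\Lambda\|\le C\varepsilon\|\Lambda\|$. Thus $\|\Lambda-\Lambda'\|\le C\varepsilon\sqrt{dm}$. Together with $\|K-K'\|\le\varepsilon\sqrt p$, this proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Whiten with $K_T$. Put $N=n+a$, $z_i=K_T^{1/2}x^i$ and
$$Z=n^{-1/2}\sum_{i=1}^n(z_iz_i^\top-I),\qquad Y=\frac{\sqrt n\,Z+a(K_T-I)}{N}.$$
Under $K=K_T^{1/2}(I+\Delta)K_T^{1/2}$, the posterior integrand equals a factor not depending on $\Delta$ or on the graph, times $e^{-V(\Delta)}$, where
$$V(\Delta)=\frac N2\{\operatorname{tr}\varphi(\Delta)+\langle Y,\Delta\rangle\}. \tag{5}$$
Write $\mathcal J(\mathcal H)=\int_{\mathcal H}e^{-V}$. Whitening changes norms by a factor in $[1/\kappa,\kappa]$, and so does the map it induces on the $k$-dimensional quotient $L_+/L$. The ratio in the theorem is therefore $e^{O(k)}\mathcal J(\tilde L_+)/\mathcal J(\tilde L)$.

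For symmetric $B,B'$, the variables $\langle B,z_1z_1^\top-I\rangle$ and $\langle B',z_1z_1^\top-I\rangle$ have covariance $2\langle B,B'\rangle$. The first has fourth moment at most $60\|B\|^4$. In particular, for any deterministic subspace $\mathcal H$ of dimension at most $2d$,
$$\|\Pi_{\mathcal H}Y\|=O_P\big(\sqrt{d/n}+\sqrt p/n\big). \tag{6}$$
The hypothesis gives $d\le(dm)^{2/3}=O(n^{7/10})$ and $\sqrt\tau/n=O(n^{-19/40})$. So (6) is $O_P(n^{-3/20})$. Put $\eta=n^{-1/8}$. We work on the event $\|(\Pi+\Pi_1)Y\|\le\eta/8$, whose probability tends to one, and take $n$ large.

**Step 1: localization.** Choose a smooth $\psi$ on $\mathbb R$ that equals $\varphi$ on $[-\eta,\eta]$ and satisfies $|\psi''-1|\le3\eta$. Define $\bar V$ by (5) with $\psi$ in place of $\varphi$. Then
$$\alpha_-\mathrm{Id}\preceq\nabla^2\bar V\preceq\alpha_+\mathrm{Id},\qquad\alpha_\pm=N(1\pm3\eta)/2,$$
and $\bar V=V$ on the ball $\|\Delta\|\le\eta$.

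Let $F$ be $V$ or $\bar V$, and let $\mathcal H$ be $\tilde L$ or $\tilde L_+$. On the sphere of radius $\eta$ in $\mathcal H$ we have $F\ge N\eta^2/8$. Since $F$ is convex and $F(0)=0$, this bound persists outside the ball. For the same reason, $F(\Delta)\ge2F(\Delta/2)$. Hence $F(\Delta)\ge N\eta^2/16+F(\Delta/2)$ outside the ball, and
$$\int_{\mathcal H\cap\{\|\Delta\|>\eta\}}e^{-F}\le\epsilon_n\int_{\mathcal H}e^{-F},\qquad\epsilon_n=2^de^{-N\eta^2/16}. \tag{7}$$
As $N\eta^2\ge n^{3/4}\gg d$, the number $\epsilon_n$ decays faster than every power of $n$. We may therefore replace $V$ by $\bar V$ in both integrals, at the cost of a factor $1+o(1)$.

**Step 2: reduction to a gradient.** For $t$ in the range of $\Pi_1$, let $h(t)=\int_{\tilde L}e^{-\bar V(\Delta+t)}d\Delta$. Let $\mathbb E_*$ denote expectation under the density proportional to $e^{-\bar V}$ on $\tilde L$, with the data fixed. Put
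$$\rho(x)=x-\psi'(x),\qquad Q=\mathbb E_*\rho(\Delta).$$
Since $\nabla\bar V=\frac N2\{\Delta-\rho(\Delta)+Y\}$ and $\Pi_1\Delta=0$ on $\tilde L$,
$$\gamma:=\nabla\log h(0)=-\tfrac N2\,\Pi_1(Y-Q).$$
We have
$$\langle\gamma,t\rangle-\tfrac12\alpha_+\|t\|^2\le\log\frac{h(t)}{h(0)}\le\langle\gamma,t\rangle-\tfrac12\alpha_-\|t\|^2 .$$
The first inequality follows from the upper Hessian bound and Jensen's inequality. The second holds because $h(t)e^{\alpha_-\|t\|^2/2}$ is log-concave, by Prékopa's theorem. Integrating in $t$ gives
$$\log\frac{\mathcal J(\tilde L_+)}{\mathcal J(\tilde L)}=-\frac k2\log n+\{1+O(\eta)\}\frac N4\|\Pi_1(Y-Q)\|^2+O(k). \tag{8}$$

**Step 3: sampling moments.** Let $\Xi_i=\Pi(z_iz_i^\top-I)$ and $\xi=N^{-1}\sum_i\Xi_i$. Then $\mathbb E\Xi_1^2=2\Lambda$, $\mathbb E\|\Xi_1\|^2\le2d$ and $\mathbb E\|\Xi_1\|^4\le60d^2$. Expand $\operatorname{tr}\xi^4$ and use $\operatorname{tr}(\Xi_1\Xi_2\Xi_1\Xi_2)\le\operatorname{tr}(\Xi_1^2\Xi_2^2)$. This gives
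$$\mathbb E\|\xi^2\|^2\le\frac{60d^2}{n^3}+\frac{12\|\Lambda\|^2}{n^2}=O\Big(\frac{dm}{n^2}\Big).$$
Consequently,
$$\|\xi^2\|=O_P(n^{-19/40}),\qquad\|\xi\|_{\rm op}=O_P(n^{-19/80}). \tag{9}$$

Let $A$ be symmetric with $\|A\|=1$. Conditioning on $\Xi_1$ shows that
$$\mathbb E\{\operatorname{tr}(A\Xi_1\Xi_2)\}^2\le2\mathbb E\|\Xi_1\|^2\le4d.$$
Separating the diagonal and off-diagonal terms of $\langle A,\xi^2\rangle$, we obtain
$$\operatorname{Var}\langle A,\xi^2\rangle\le C(d^2/n^3+d/n^2)=o(1/n).$$
Sum this over an orthonormal basis of the range of $\Pi_1$. Since $\mathbb E\xi^2=2n\Lambda/N^2$,
$$\|\Pi_1(\xi^2-2\Lambda/n)\|=o_P(\sqrt{k/n}). \tag{10}$$

**Step 4: posterior moments.** Let $\bar\Delta=\mathbb E_*\Delta$. The covariance of $\Delta$ under $\mathbb E_*$ lies between $\alpha_+^{-1}\mathrm{Id}$ and $\alpha_-^{-1}\mathrm{Id}$. The upper bound is the Brascamp–Lieb inequality. For the lower bound, take a unit $B\in\tilde L$. Integration by parts gives
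$$\mathbb E_*\{\langle B,\Delta-\bar\Delta\rangle\,\partial_B\bar V\}=1,\qquad \mathbb E_*(\partial_B\bar V)^2=\mathbb E_*\partial_B^2\bar V\le\alpha_+,$$
and we apply the Cauchy–Schwarz inequality.

Integration by parts also gives $\mathbb E_*\Pi\nabla\bar V=0$, that is, $\bar\Delta=\Pi(Q-Y)$. Since $|\rho(x)|\le3\eta|x|$,
$$\|Q\|\le3\eta\,\mathbb E_*\|\Delta\|\le3\eta\big(\|Q\|+\|\Pi Y\|+\sqrt{d/\alpha_-}\big).$$
Thus $\|Q\|=O_P(n^{-11/40})$. It follows that $\bar\Delta=-\xi+b$, where $b=\Pi\{Q-a(K_T-I)/N\}$ has norm $O_P(n^{-11/40})$. By (9),
$$\|\bar\Delta^2-\xi^2\|\le2\|\xi\|_{\rm op}\|b\|+\|b\|^2=O_P(n^{-41/80}).$$
By (3) and (4),
$$\|\mathbb E_*(\Delta-\bar\Delta)^2-2\Lambda/n\|\le C\eta\|\Lambda\|/n=O(n^{-3/5}).$$
Hence, with errors measured in the Frobenius norm,
$$\mathbb E_*\Delta^2=\xi^2+2\Lambda/n+o_P(n^{-1/2}),\qquad\|\mathbb E_*\Delta^2\|=O_P(n^{-19/40}). \tag{11}$$

For $|x|\le\eta$ we have $\rho(x)=x^2/(1+x)$. For all $x$, therefore,
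$$|\rho(x)-x^2|\le2\eta x^2+4x^2\mathbf 1_{|x|>\eta}.$$
By (3) and (7),
$$\|Q-\mathbb E_*\Delta^2\|\le2\eta\|\mathbb E_*\Delta^2\|+4\big(\epsilon_n\mathbb E_*\|\Delta\|^4\big)^{1/2}=o_P(n^{-1/2}). \tag{12}$$
Here $\mathbb E_*\|\Delta\|^4=O_P(1)$, because $\mathbb E_*\|\Delta\|^2=o_P(1)$ and $\operatorname{Var}_*\|\Delta\|^2\le4\mathbb E_*\|\Delta\|^2/\alpha_-$.

Equations (10)–(12) give $\Pi_1Q=4\Pi_1\Lambda/n+o_P(\sqrt{k/n})$. Since $I\in\tilde L$, we have $\Pi_1I=0$, and so
$$\sqrt N\,\Pi_1(Y-Q)=\Pi_1Z+\nu(K_T)+o_P(\sqrt k).$$
Finally, $\mathbb E\|\Pi_1Z\|^2=2k$. Substitution in (8) completes the proof. ∎

### A.3 Proof of Theorem 3.3

The prior integrand is $e^{-ap/2}f(K)$, where $f(K)=\exp\{-\frac a2\operatorname{tr}\varphi(K-I)\}$ is log-concave and at most one. For $t$ in the orthogonal complement of $L$ in $L_+$, put $g(t)=\int_Lf(K+t)\,dK$. The ratio to be bounded is $g(0)/\int g$.

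*Translation.* The matrix $t+\|t\|I$ is positive semidefinite. Its trace is $p\|t\|$, because $t\perp I$. Adding it to $K\in P_{G_T}$ does not decrease the determinant, and $I\in L$. Hence $g(t)\ge g(0)e^{-ap\|t\|/2}$. Bounding $\|t\|$ by the $\ell_1$ norm of its orthonormal coordinates gives $\int g\ge\{4/(ap)\}^kg(0)$.

*Contraction.* Let $0<\|t\|\le1/4$ and $\varepsilon=2\|t\|$. Then $f(I+t/\varepsilon)\ge e^{-a/8}$. By log-concavity and $f\le 1$,
$$f\big((1-\varepsilon)K+\varepsilon I+t\big)\ge e^{-a\varepsilon/8}f(K).$$
Integrating over $K\in L$ gives
$$g(t)\ge(1-\varepsilon)^de^{-a\varepsilon/8}g(0)\ge e^{-Cd\|t\|}g(0).$$
On the cube $[-1/(4d),1/(4d)]^k$ we have $\|t\|\le k/(4d)\le1/4$. Thus $\int g\ge(c/d)^kg(0)$. The two estimates together give the bound $(Cm)^k$.

*Uncolored graphs.* Here $t$ is supported on the new edges. For each new edge $ij$, add $|t_{ij}|$ to the diagonal entries $i$ and $j$ of $t$. The result is positive semidefinite, and the added diagonal matrix lies in $L$. The translation argument now gives $g(t)\ge g(0)\exp(-a\sum_{i<j}|t_{ij}|)$, so $\int g\ge c^kg(0)$.

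*Arbitrary graphs.* We have $f\ge e^{-a/8}$ on the ball of radius $1/2$ about $I$. By (2), $f(K)\le Ce^{-c\|K-I\|}$. Hence $(c/\sqrt d)^d\le\int_{L_G}f\le(C\sqrt d)^d$, which proves the last assertion. ∎

### A.4 Proof of Theorem 4.1

Under either hypothesis, $\tau/\log(e\tau)=O(n)$. Hence $\tau=O(n\log n)$ and $d=O\{(n\log n)^{2/3}\}$, and Theorem 3.2 applies.

**Overfitting graphs.** By (1), Lemma 3.1 and Theorems 3.2 and 3.3, with probability tending to one,
$$\log\mathrm{BF}(G_+)\le-\frac k2\log\frac n{m^2}+\frac{C\tau}n+O_P(k).$$
Put $\omega=n/n^*$ and $R=\tau/m^2\ge1$. Then
$$\frac\tau n=\frac{\log(eR)}\omega,\qquad\frac n{m^2}=\frac{\omega R}{\log(eR)}\ge\frac{\omega\sqrt R}2 .$$
Therefore
$$\log\mathrm{BF}(G_+)\le-k\Big\{\frac12\log\omega+\frac14\log R-O_P(1)\Big\}+\frac{C(1+\log R)}{\omega}.$$
This tends to $-\infty$ in probability when $\omega\to\infty$.

For uncolored graphs, $m=p$ and the bound improves to $-\frac k2\log n+Cdp/n+O_P(k)$. Under the second hypothesis, $dp/n=o(\log p)=o(\log n)$. This proves part 1.

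**Underfitting graphs.** Put
$$\varepsilon=\min\Big(1,\ \kappa^{-1}\inf_{K\in L_{G_-}}\|K-K_T\|\Big),$$
so that $n\varepsilon^2/(d\log n)\to\infty$. Under $G_-$, the variable $\Delta$ in (5) ranges over the affine space $\mathcal A=\tilde L_{G_-}-I$, on which $\|\Delta\|\ge\varepsilon$.

Both $\mathcal A$ and $\tilde L$ lie in $\mathcal H=\tilde L+\tilde L_{G_-}$. By (6) and $p=O(n\log n)$, we have $\|\Pi_{\mathcal H}Y\|\le\varepsilon/8$ with probability tending to one. On this event, for large $n$, (2) gives
$$V(\Delta)\ge N\varepsilon\|\Delta\|/16\ge n\varepsilon^2/32+\|\Delta\|\qquad(\Delta\in\mathcal A).$$
Hence $\mathcal J(\mathcal A)\le e^{-n\varepsilon^2/32}(C\sqrt d)^d$. On the ball of radius $1/n$ in $\tilde L$ we have $V\le C$, so $\mathcal J(\tilde L)\ge e^{-Cd\log n}$. The Jacobians of whitening lie between $\kappa^{-d}$ and $\kappa^d$. With the last part of Theorem 3.3, we obtain
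$$\log\mathrm{BF}(G_-)\le-n\varepsilon^2/32+Cd\log n\to-\infty.\qquad∎$$

### A.5 Proof of Theorem 5.1

The isolated vertices contribute the same factor to both marginal likelihoods, so we discard them. Let $p'$ and $d'$ be the numbers of remaining vertices and classes of $G_+$, and put $\tau'=d'\min(d',p')+p'$. We use the name of a color for the corresponding entry of $K$.

**Step 1: the prior density of the new edge.** We show that
$$I_{G_T}(\delta,D)/I_{G_+}(\delta,D)\ge cr. \tag{13}$$
Under $G_+$, the matrix $K$ has a star block and a block containing the triangles and outer vertices. The two blocks share only the parameter $t$. Integrating out the other parameters of the second block leaves a weight $g(t)$.

The weight $g$ is log-concave. It is also even, as we see by changing the signs of all variables $b_{i3}$. So $g$ is nonincreasing in $|t|$. Changing the signs of all variables in the second star sends $(y,t)$ to $(-y,-t)$ in the star block. The marginal density of $y$ is thus even and log-concave, and is largest at zero.

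The star block has $p_1=2(1+w+r)$ vertices and trace $p_1\theta$. Write $(x_0,\dots,x_r,y,t)=\theta(x_0',\dots,x_r',y',t')$. Given the primed variables, $\theta$ has density proportional to
$$\theta^{ap_1/2+r+3}\,e^{-ap_1\theta/2}\,g(\theta t').$$
This is a gamma density times a nonincreasing function. Therefore
$$\mathbb E\theta\le1+\frac{2(r+4)}{ap_1}\le1+\frac2a.$$

Return to the original variables and put $\sigma=\theta-\theta^{-1}\sum_{i=1}^rx_i^2$. Taking the Schur complement on $\{u_1,u_2\}$, the determinant of the star block is
$$\theta^{2r+2w-2}(\theta^2-w^2t^2)\prod_{\pm}\Big(\sigma\pm y-\frac{wx_0^2}{\theta\pm wt}\Big).$$
The block is positive definite exactly when $\theta>w|t|$ and the two factors in the product are positive. In particular, $|y|<\sigma$.

Fix $(\theta,t)$. Substitute $y=\sigma y''$ and $x_0=\sqrt\sigma\,x_0''$, and use polar coordinates for $(x_1,\dots,x_r)$. After integrating out $y''$, $x_0''$ and the angles, the density of $\sigma$ on $(0,\theta)$ is proportional to
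$$\sigma^{a+3/2}(\theta-\sigma)^{r/2-1}.$$
So $\sigma/\theta$ has the $\mathrm{Beta}(a+5/2,r/2)$ distribution, independently of $\theta$. Hence $\mathbb E|y|\le\mathbb E\sigma\le C/r$.

The supremum of a density on $\mathbb R$ is at least $1/(4\mathbb E|y|)$. The density of $y$ at zero is therefore at least $cr$. It equals $\sqrt2$ times the ratio in (13), which proves (13).

**Step 2: the direction of the new parameter.** Let $K^0$ have unit diagonal and $x_0=1/(2\sqrt w)$. Give the edges $b_{i1}b_{i2}$ and $b_{i2}b_{i3}$ the value $1/2$, and set all other entries to zero. The eigenvalues of $K^0$ belong to $\{1,\,1\pm\frac12,\,1\pm\frac1{\sqrt2}\}$, which lies in $(1/4,4)$. We whiten with $K^0$.

Call a matrix on the star block *even* if it is block diagonal with respect to the two stars, and *odd* if its two diagonal blocks vanish. Whitening preserves these properties. The indicator matrices of $\theta,x_0,\dots,x_r$ are even. The indicator $T^y$ of the new edge is odd, and so is the star part $T^1$ of the indicator of $t$.

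On the plane spanned by the coordinate $u_j$ and the normalized indicator vector of $U_j$, the inverse of $K^0$ is $\frac13\left(\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right)$. Hence
$$\|\tilde T^y\|^2=\frac{32}9,\qquad\langle\tilde T^y,\tilde T^1\rangle=\frac{8w}9,\qquad\|\tilde T^1\|^2=\frac{32w^2}9 .$$

On the triangles, $K^0=\Theta\otimes I_q$. Here $\Theta$, and an auxiliary matrix $F$, satisfy
$$\Theta=\begin{pmatrix}1&\frac12&0\\ \frac12&1&\frac12\\0&\frac12&1\end{pmatrix},\qquad F=\begin{pmatrix}1&0&4\\0&-2&0\\4&0&1\end{pmatrix},\qquad\Theta F\Theta=\frac12\begin{pmatrix}1&3&7\\3&1&3\\7&3&1\end{pmatrix}.$$
Let $\mathcal L$ be the span of $I_3$ and the indicators of the edges $12$ and $23$. Then $F\perp\mathcal L$, and $\frac27\Theta F\Theta$ differs from the indicator of the edge $13$ by an element of $\mathcal L$.

The whitening of $\Theta F\Theta$ is $H=\Theta^{1/2}F\Theta^{1/2}$. It is orthogonal to $\tilde{\mathcal L}$, and $\|H\|^2=\langle F,\Theta F\Theta\rangle=28$. The component of the whitened indicator of $t$ that is orthogonal to all other whitened classes of $G_T$ is therefore
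$$T^\circ=\tilde T^1\oplus\big(\tfrac27H\otimes I_q\big)\oplus0,\qquad\|T^\circ\|^2=\frac{368w^2}{63}.$$
Since $\tilde T^y$ is also orthogonal to those other classes, the range of $\Pi_1$ is spanned by
$$A=\tilde T^y-\frac7{46w}T^\circ,\qquad\|A\|\le\|\tilde T^y\|<2 .$$
The matrix $A$ is odd on the stars, equals $-(23w)^{-1}H\otimes I_q$ on the triangles, and vanishes elsewhere.

**Step 3: the noncentrality.** The space $\tilde L$ has an orthonormal basis consisting of:

- even matrices on the stars;
- the matrix $T^\circ/\|T^\circ\|$;
- three matrices of the form $B\otimes I_q/\sqrt q$, with $B\in\tilde{\mathcal L}$;
- if $s>0$, the normalized identity on the outer vertices, and the normalized whitened indicators of the $qs$ outer edges.

Squares of even or odd matrices are even. So $\Lambda$, like $K^0$, is even on the stars, and the stars contribute nothing to $\langle A,aK^0-4\Lambda\rangle$.

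Let $v=\Theta^{-1/2}e_2/\sqrt2$, which is a unit vector because $(\Theta^{-1})_{22}=2$. On the triangles,
$$\Lambda=\Big(\frac s2vv^\top+\frac1q\Lambda_0\Big)\otimes I_q,\qquad\Lambda_0\succeq0,\quad\operatorname{tr}\Lambda_0\le4 .$$
The first term comes from the outer edges. Now $v^\top Hv=F_{22}/2=-1$ and $\langle H,\Theta\rangle=\operatorname{tr}(\Theta F\Theta)=3/2$. Hence
$$\langle A,aK^0-4\Lambda\rangle=-\frac1{23w}\Big\{w^2\Big(\frac{3a}2+2s\Big)-4\langle H,\Lambda_0\rangle\Big\},$$
and
$$\sqrt n\,\|\nu(K^0)\|\ge cw(s+1)-C. \tag{14}$$

**Step 4: choice of sizes.** Since $n^*\le\tau$, we have $M/n\to\infty$. Put $\ell=\min(m,\sqrt M)$ and $r=\lceil\ell/20\rceil$. We choose $s$ and $w$ so that the graphs fit within $p$ vertices and $d$ classes, and
$$w^2(s+1)^2\ge cM,\qquad\tau'\le CM. \tag{15}$$

*Case $p\ge dm$.* Here $m=d\le\sqrt p$ and $M\le2p$. Take $s=0$ and $w=\lceil\sqrt M/20\rceil$. The number of classes is at most $\lceil d/20\rceil+9\le d$. Since $w^2\le2+p/100$, we have $p'\le p$ for large $n$. Also $p'\le CM$ and $d'^2\le C\ell^2\le CM$, so (15) holds.

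*Case $p<dm$.* Here $M\le2dm\le2m^3$, so $m\to\infty$. Take $s=r$ and $w=\lceil\sqrt M/(20\ell)\rceil$. Since $M/\ell^2\le2d/m$,
$$w^2\le2+d/(100m)\le2+m/100.$$
For large $n$, the number of classes is at most $\{3+d/(100m)\}(m/20+1)+9\le d$, and $p'\le15+m/5\le p$. If $\ell=\sqrt M$ then $w=1$, and otherwise $\ell=m$. In both situations $p'\le C\ell$ and $d'\le Cw^2\ell$. As $w^2\ell^2\asymp M$, (15) holds.

**Step 5: conclusion.** By (14), (15) and Lemma 3.1, we have $\|\nu(K_T)\|^2\ge cM/n$ whenever $\|K_T-K^0\|_{\rm op}$ is below a small constant. Theorem 3.2 applies to the reduced graphs because $\tau'\le Cn^{21/20}$. Combine it with (13), and use $r\ge c\min(m,\sqrt n)$. With probability tending to one,
$$\log\mathrm{BF}(G_+)\ge\frac{cM}n-\frac12\max\Big(0,\log\frac n{m^2}\Big)-C .$$
If $M=n^{21/20}$, the logarithmic term is $o(M/n)$. If $M=\tau$, it is at most $\log(e\tau/m^2)=(n/n^*)(M/n)$, which is again $o(M/n)$. ∎

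### A.6 Proof of Theorem 5.2

Discard the isolated vertices and define $p',d',\tau'$ as before.

**Step 1: the prior density of the new edge.** Under the prior for $G_+$, the entry $y=K_{u_1u_3}$ has a log-concave density. It is even, as we see by changing the sign of the variable $u_1$. By homogeneity, $\operatorname{tr}K$ is gamma distributed with shape $ap'/2+d'$ and rate $a/2$. Thus $\mathbb E|y|\le\mathbb E\operatorname{tr}K=p'+2d'/a$. As in A.5,
$$I_{G_T}(\delta,D)/I_{G_+}(\delta,D)\ge c/\tau'. \tag{16}$$

**Step 2: the direction of the new parameter.** Let $K=K^0$ have unit diagonal, and let the entries from $u_j$ to $U_j$ equal $1/(2\sqrt q)$ for $j=1,3$. Its $U_1\times W_2$ block is $I/8$ and its $W_2\times U_3$ block is $\Omega/(8\sqrt{2q})$. Apart from the symmetric entries, all others vanish. Then
$$\|K-I\|_{\rm op}\le\tfrac12+\tfrac{\sqrt2}8<\tfrac34.$$
We whiten with $K$. Subscripts $1,2,3$ denote blocks indexed by $W_1,W_2,W_3$. Note that $K_{13}=0$.

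Let $\mathcal N$ be the space of symmetric matrices supported on the missing edges of $G_T$ between $W_1$ and $W_3$. Let $J$ be the $q\times q$ matrix of ones, and put $\lambda=8/(25q)$. Define a $W_1\times W_3$ matrix $X$ with $(u_1,u_3)$ entry $1$, with $U_1\times U_3$ block $-\lambda(J-\Omega)/2$, and with zeros elsewhere. It is supported on edges of $G_+$, and $\|X\|\le C$.

Let $F$ be the symmetric matrix whose only nonzero blocks are $F_{13}=K_{11}^{-1}XK_{33}^{-1}$ and its transpose. The $U_j\times U_j$ block of $K_{jj}^{-1}$ is $I+J/(3q)$, and its entries from $u_j$ to $U_j$ equal $-2/(3\sqrt q)$. The $U_1\times U_3$ block of $F$ is therefore
$$\frac4{9q}J-\frac\lambda2\Big(\frac{16}9J-\Omega\Big)=\frac\lambda2(J+\Omega).$$
This vanishes where $\Omega_{ij}=-1$, so $F\in\mathcal N$ and $F\perp L$.

Also $(KFK)_{13}=X$, and $KFK$ vanishes outside $W_0=W_1\cup W_2\cup W_3$. Hence $KFK\in L_+$. Its whitening $A=K^{1/2}FK^{1/2}$ spans the range of $\Pi_1$, and $\|A\|\le C$.

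**Step 3: the noncentrality.** Put
$$\beta=2\langle F_{13},K_{12}K_{23}\rangle=\frac{\lambda q^2}{64\sqrt{2q}}=\frac{\sqrt q}{200\sqrt2}.$$
Then $\langle A,K\rangle=\langle F,K^2\rangle=\beta$. To compute $\langle A,\Lambda\rangle$, split $\tilde L$ into three orthogonal parts, and write $W=W_1\cup W_3$.

The first part consists of the diagonal matrices on $W_4$. It contributes zero.

The second part is the orthogonal complement of $K^{1/2}\mathcal NK^{1/2}$ in the symmetric matrices on $W_0$. Its contribution to $\Lambda$ is
$$\frac{|W_0|+1}2I_{W_0}-\sum_b(K^{1/2}F_bK^{1/2})^2$$
for some $F_b\in\mathcal N$. We have $\operatorname{tr}A=\langle F,K\rangle=0$. In $\operatorname{tr}(FKF_bKF_bK)$, the matrix $K$ enters only through $K_{WW}$, which is block diagonal with respect to $W_1,W_3$. The three other factors have zero diagonal blocks, so this trace vanishes. The second part also contributes zero.

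The third part comes from the edges between $W_4$ and $W$. On $W_0$, it contributes $s/2$ times the orthogonal projection onto $\operatorname{span}\{K^{-1/2}e_i:i\in W\}$. The inner product of $A$ with this projection is
$$\big\langle F_{WW},\{(K^{-1})_{WW}\}^{-1}\big\rangle=\langle F_{WW},K_{WW}-K_{W2}K_{2W}\rangle=-\beta .$$
Thus $\langle A,aK-4\Lambda\rangle=(a+2s)\beta$, and
$$n\|\nu(K^0)\|^2\ge cs^2q. \tag{17}$$

**Step 4: choice of sizes and conclusion.** The hypothesis gives $p\to\infty$ and, eventually, $n\le p^3$. Hence $dp/(n\log n)\to\infty$, and so $M/(n\log n)\to\infty$.

Put $\ell=\min(p,\sqrt M)$ and $s=\lceil\ell/100\rceil$. Let $q$ be the least power of two that is at least $\max\{2,M/(100\ell^2)\}$. Since $M/\ell^2\le d/p\le p$, we have $q\le2+d/(50p)$. For large $n$, it follows that $p'=3q+2+s\le0.08p$.

Every edge meets $W_0$, so there are at most $(3q+2)p'\le d/2$ edges. Here we used $d\ge2p$. Counting all $p$ vertices, there are at most $d$ parameters. Moreover $p'\le C\ell$, $d'\le Cq\ell$ and $q\ell^2\asymp M$. Hence $\tau'\le CM$ and $s^2q\ge cM$.

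By (17) and Lemma 3.1, $\|\nu(K_T)\|^2\ge cM/n$ whenever $\|K_T-K^0\|_{\rm op}$ is below a small constant. Theorem 3.2 and (16) now give
$$\log\mathrm{BF}(G_+)\ge cM/n-C\log n$$
with probability tending to one. The last term is $o(M/n)$. ∎
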